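\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lya}{\mathcal{L}}

\begin{document}

\title{Accelerated First-Order Methods: The Coordinate Descent Rate with an Arbitrary Convex Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of $g+h$ over $\R^d$, where $g$ is $\alpha$-strongly convex and coordinate-wise $L_i$-smooth. Accelerated coordinate descent gains a digit of accuracy with $O(S)$ scalar derivatives of $g$, where $S=\sum_i\sqrt{L_i/\alpha}$, but it needs $h$ to be separable. Accelerated forward-backward methods allow any convex $h$, but can need $\sqrt d$ times as many derivatives even when the $L_i$ are equal. We obtain both advantages at once. For every closed convex $h$, an expected number $O((S+d\log d)\log(S/\epsilon))$ of directional derivatives of $g$ suffices for relative accuracy $\epsilon$. The method discretizes damped Hamiltonian dynamics in the geometry of the entropic barrier. The friction in these dynamics pays for the extra variance caused by $h$.
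\end{abstract}

\section{Introduction}
Many problems in statistics and scientific computing ask for the minimizer of a smooth loss subject to a constraint or a non-smooth penalty. They have the form
\begin{equation}\label{problem}
 \min_{x\in\R^d} f(x),\qquad f=g+h,
\end{equation}
where $h$ is proper, closed and convex. We assume that $d\ge2$ and that $g:\R^d\to\R$ is differentiable, $\alpha$-strongly convex and coordinate-wise smooth, i.e.
\[
 |\partial_i g(x+te_i)-\partial_i g(x)|\le L_i|t|\qquad\text{for all }x,\ t,\ i.
\]
The function $h$ and the constants $\alpha,L_i$ are known. We count directional derivatives $\langle\nabla g(x),v\rangle$, so a partial derivative costs $1$ and a gradient costs $d$. Let $L$ be the Lipschitz constant of $\nabla g$. Since $\max_iL_i\le L\le\sum_iL_i$ \cite[Lemma 2]{N12}, we have
\begin{equation}\label{S}
 S:=\sum_{i=1}^d\sqrt{L_i/\alpha},\qquad d\le S\le d\sqrt{L/\alpha},\qquad L\le\alpha S^2.
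\end{equation}

Siegel \cite[Theorem 5]{Siegel} proved that a stochastic, non-smooth discretization of damped Hamiltonian dynamics converges at the rate $(1+s\sqrt\alpha)^{-n}$ whenever a decrease condition holds with step size $s$. He verified the condition in two cases. The first is a version of FISTA \cite{BT}, which allows any $h$ and uses $O(d\sqrt{L/\alpha})$ derivatives per digit of accuracy. The second is accelerated coordinate descent \cite{N12,AQRY,NS}, which requires $h=0$ and uses $O(S)$ derivatives per digit.

Other work has kept this division. Accelerated coordinate methods extend to separable $h$ \cite{FR,LLX}, and bounds that exploit the spectrum of the Hessian are known for random directions and subspaces in unconstrained problems \cite{YYFL,OPT}. For general $h$, the recent optimal proximal methods \cite{Ush,UTDT} improve the constant in front of $d\sqrt{L/\alpha}$. The closest results are the variance-reduced coordinate methods of \cite{HMR,HKR}. These do allow non-separable $h$, but their bounds involve the largest eigenvalue of a rescaled smoothness matrix. The obstacle is that a non-separable $h$ can block every coordinate direction at a point which is not optimal.

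In this paper we remove the restriction on $h$. Our main result, Theorem \ref{main}, reaches relative accuracy $\epsilon$ in \eqref{problem} with
\begin{equation}\label{bound}
 O\big((S+d\log d)\log(S/\epsilon)\big)
\end{equation}
directional derivatives in expectation. For example, let all $L_i$ equal $\kappa\alpha$, with $\log^2d\le\kappa\le d$, and let $L$ be of order $d\kappa\alpha$. This happens when the Hessian has a strong component shared by all coordinates. The best bound we know of for general $h$ is then $d^{3/2}\sqrt\kappa$ per digit, and the order $d^2$ of cutting-plane methods is no smaller. Our bound is $d\sqrt\kappa$, which is the bound known for $h=0$.

The scope of \eqref{bound} should be made clear. The directions we query are adapted to $h$ and are not coordinate axes. Computations involving only $h$ are not counted, and ours are heavier than a proximal step. The absolute constants are large, and for separable $h$ we do not improve on existing methods.

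Several ingredients are borrowed. Accelerated dynamics with Bregman Lyapunov functions come from \cite{WWJ,WRJ}, and the pairing of a descent step with a mirror step from \cite{AO}. Sampling directions from the ellipsoid of a barrier is a device of bandit optimization \cite{AHR,HL}. Randomly timed gradient steps appear in \cite{Even}. What is new, to our knowledge, is to sample from the geometric mean of the barrier Hessians at two points, and to charge the resulting variance to the friction term.

Section \ref{ode} introduces the dynamics and their Lyapunov function. Section \ref{intuition} explains why friction controls variance and proves the geometric lemma we need. Section \ref{discrete} analyzes a stochastic discretization. Section \ref{composite} applies it to \eqref{problem}, and Section \ref{convex} drops strong convexity. We end with two open questions.

\section{The Differential Equations}\label{ode}
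In Section \ref{composite} we will move $h$ into a constraint. Until then we consider
\begin{equation}\label{constrained}
 F^*=\min_{x\in K}F(x),\qquad F(x)=g(Px)+(\text{a known affine function of }x).
\end{equation}
Here $K\subset\R^N$ is a known convex body, $N\le d+1\le 2S$, and $P:\R^N\to\R^d$ is a known linear map. We put $Q(v)=\frac\alpha2\|Pv\|^2$, so that $F-Q$ is convex. We write $\|v\|_M^2=\langle Mv,v\rangle$, and $D_\phi(w,z)=\phi(w)-\phi(z)-\langle\nabla\phi(z),w-z\rangle$ for the Bregman divergence.

\subsection{The Entropic Barrier}
Let $B$ be the convex conjugate of $q\mapsto\log\int_Ke^{\langle q,u\rangle}\,du$, shifted so that $\min B=0$. The minimum is attained at the centroid $\bar x$ of $K$. Write $B_x=\nabla^2B(x)$. For $x$ in the interior of $K$, the probability density $\pi_x\propto e^{\langle\nabla B(x),u\rangle}$ on $K$ has mean $x$ and covariance $B_x^{-1}$.

The function $B$ is an $N$-self-concordant barrier for $K$ \cite{BE,Chewi}. We use the following standard consequences \cite{NN}. First,
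\begin{equation}\label{ell}
 \ell_x(u):=N-\langle\nabla B(x),u-x\rangle\ge0\qquad(u\in K).
\end{equation}
Integrating along a segment gives $B(u+\varepsilon(\bar x-u))\le N\log(1/\varepsilon)$ for $u\in K$ and $0<\varepsilon\le1$. Second, $K$ contains $z+v$ whenever $\|v\|_{B_z}\le1$. Together with \eqref{ell}, this gives
\begin{equation}\label{gradB}
 \|\nabla B(x)\|_{B_z^{-1}}\le\ell_x(z).
\end{equation}
Third, if $\|v\|_{B_z}\le\frac14$, then $z+v$ is an interior point and $D_B(z+v,z)\le\|v\|_{B_z}^2$.

Finally, let $\psi$ be $B$ plus a convex quadratic and let $H=\nabla^2\psi(z)$. Then $\psi$ and its conjugate are self-concordant, and $\nabla\psi$ maps the interior of $K$ bijectively onto $\R^N$. For interior $w$ we have
\begin{equation}\label{growth}
 \|w-z\|_H\le1+2D_\psi(w,z).
\end{equation}
Moreover, if $\nabla\psi(z^+)=\nabla\psi(z)+q$ with $\|q\|_{H^{-1}}\le\frac14$, then
\begin{equation}\label{mirror}
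 D_\psi(w,z^+)\le D_\psi(w,z)+\langle q,z-w\rangle+\|q\|_{H^{-1}}^2,\qquad \|z^+-z\|_H\le2\|q\|_{H^{-1}}.
\end{equation}

\subsection{Damped Dynamics with a Barrier}
For a temperature $\theta>0$, define
\begin{gather*}
 F_\theta=\frac{F-F^*}{\theta}+B,\qquad \psi_\theta=\frac Q\theta+B,\\
 a(x,z)=\nabla B(x)+\frac{\nabla Q(x-z)}\theta,\qquad R(x,z)=\ell_x(z)+\frac{Q(z-x)}\theta .
\end{gather*}
We call the non-negative quantity $R$ the friction. The dynamics are
\begin{equation}\label{dynamics}
 \dot x=z-x,\qquad \nabla^2\psi_\theta(z)\,\dot z=-\nabla F_\theta(x)+a(x,z),\qquad \dot\theta=-\theta .
\end{equation}
If we drop $B$ and take $P=I$, they become $\ddot x+2\dot x+\nabla F(x)/\alpha=0$. Up to a rescaling of time, this is the equation studied in \cite{WRJ,Siegel}.

For a fixed interior point $w$, our Lyapunov function is
\begin{equation}\label{lyapunov}
 \Lya=F_\theta(x)+D_{\psi_\theta}(w,z)=\frac{F(x)-F^*+Q(z-w)}\theta+B(x)+D_B(w,z).
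\end{equation}
All of its terms are non-negative, so $F(x)-F^*\le\theta\Lya$.

\begin{theorem}\label{continuous}
Along a solution of \eqref{dynamics}, as long as $F(w)-F^*\le\theta$, we have $\dot\Lya\le N+1-R(x,z)$.
\end{theorem}

Thus $\Lya$ grows at most linearly while $\theta$ decays exponentially. The term $-R$ is not needed for this conclusion, but it will be essential in the discretization.

\begin{proof}[Proof of Theorem \ref{continuous}]
Put $U(x)=R(x,w)+(F(x)-F^*)/\theta\ge0$. Expanding the quadratic gives
\begin{equation}\label{identity}
 \langle a(x,z),z-w\rangle=R(x,w)-R(x,z)-Q(z-w)/\theta .
\end{equation}
Convexity of $F-Q$ gives $\langle\nabla F(x),x-w\rangle\ge F(x)-F(w)+Q(w-x)$. Also $\langle\nabla B(x),x-w\rangle=\ell_x(w)-N$. Since $F(w)-F^*\le\theta$, it follows that
\begin{equation}\label{cut}
 \langle\nabla F_\theta(x),x-w\rangle\ge U(x)-N-1 .
\end{equation}
Differentiating \eqref{lyapunov} and using \eqref{identity}, we find
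\[
 \dot\Lya=-\langle\nabla F_\theta(x),x-w\rangle+U(x)-R(x,z),
\]
and \eqref{cut} finishes the proof.
\end{proof}

\section{Intuition Behind the Dynamics}\label{intuition}
Consider the positive orthant with the barrier $-\sum_i\log x_i$, and take $P=I$. In coordinate $i$, a descent step from $x$ meets the curvature $L_i/\theta+x_i^{-2}$, while $z$ moves in the metric $\alpha/\theta+z_i^{-2}$. Accelerated coordinate descent pays the square root of the ratio of these two numbers for each coordinate. The total price is at most
\[
 \sum_i\sqrt{L_i/\alpha}+\sum_i\frac{z_i}{x_i}=S+\ell_x(z).
\]
The second term is large when $x$ is confined in directions where $z$ is free. But this term is part of the friction. So the situations in which a random direction gives a poor estimate are also situations in which the Lyapunov function has dissipation to spare.

A general convex body has no preferred coordinates, and we use the basis that diagonalizes two Hessians at once. For interior points $y,z$, let $\mu_1\ge\dots\ge\mu_N$ be the square roots of the eigenvalues of $B_z^{-1}B_y$, and put $\mu(y,z)=\sum_j\mu_j$. The geometric mean
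\[
 B_y\#B_z=B_z^{1/2}\big(B_z^{-1/2}B_yB_z^{-1/2}\big)^{1/2}B_z^{1/2}
\]
equals $\diag(\mu_j)$ in a basis where $B_z=I$ and $B_y=\diag(\mu_j^2)$. Hence
\begin{equation}\label{traces}
 \tr\big(B_y(B_y\#B_z)^{-1}\big)=\tr\big(B_z^{-1}(B_y\#B_z)\big)=\mu(y,z).
\end{equation}

\begin{lemma}\label{geometry}
There is an absolute constant $C_0\ge1$ such that, for every convex body $K\subset\R^N$ and all interior points $y,z$,
\[
 \mu(y,z)\le C_0(1+\log N)\big(N+\ell_y(z)\big).
\]
\end{lemma}

The proof uses the slicing theorem of Klartag and Lehec \cite{KL}, in its equivalent form for densities (see \cite{Ball}): \emph{there is an absolute constant $C_1$ such that every log-concave probability density on $\R^j$ with covariance $\Sigma$ is bounded by $C_1^j(\det\Sigma)^{-1/2}$.} As in \cite{BM}, we read this as the lower bound $\frac12\log\det\Sigma-j\log C_1$ on the differential entropy $\Ent$.

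\begin{proof}[Proof of Lemma \ref{geometry}]
Fix $j\le N$. Put $\ell=\ell_y(z)$ and $t=j/(2(N+\ell))\le\frac12$. Let $X\sim\pi_y$ and $Z\sim\pi_z$ be independent, and let $W=(1-t)X+tZ$. We bound the mutual information $I(W;Z)$ from both sides.

Since $W$ lies in $K$ and $\log\pi_y$ is affine there, Gibbs' inequality gives
\[
 \Ent(W)\le-\E\log\pi_y(W)=\Ent(X)-t\langle\nabla B(y),z-y\rangle=\Ent(X)+t(\ell-N).
\]
Also $\Ent(W\mid Z)=\Ent(X)+N\log(1-t)$. Using $-\log(1-t)\le2t$, we get
\[
 I(W;Z)\le t(\ell+N)=j/2 .
\]

Now choose a linear map $M:\R^N\to\R^j$ such that $MX$ has covariance $I$ and $MZ$ has covariance $\diag(\mu_1^2,\dots,\mu_j^2)$. The vector $MZ$ is log-concave. By data processing and independence,
\[
 I(W;Z)\ge\Ent(MW)-\Ent((1-t)MX)\ge\Ent(tMZ)-\Ent(MX)\ge j\log\frac{t\mu_j}{C_1\sqrt{2\pi e}} .
\]
The last step uses the slicing theorem and the fact that Gaussians maximize entropy for a given covariance. Comparing the two bounds gives $\mu_j\le2eC_1\sqrt{2\pi}\,(N+\ell)/j$. Summing over $j$ proves the lemma.
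\end{proof}

\section{Discrete Stochastic Dynamics}\label{discrete}
Coordinate-wise smoothness enters our analysis through one inequality.

\begin{lemma}\label{gaussian}
If $\zeta$ is a centered Gaussian vector in $\R^d$ with covariance $\preceq\diag(\sigma_i^2)$, then $\E g(x+\zeta)\le g(x)+\frac12\sum_iL_i\sigma_i^2$.
\end{lemma}
\begin{proof}
By Jensen's inequality, adding an independent centered Gaussian to $\zeta$ can only increase the left side. So we may assume that the covariance equals $\diag(\sigma_i^2)$. Now add the independent coordinates of $\zeta$ one at a time, using $g(v+te_i)\le g(v)+t\,\partial_ig(v)+L_it^2/2$.
\end{proof}

We turn to the scheme. Suppose we know $\Delta>0$ such that $F(x)-F(x')\le\Delta$ and $Q(x-x')\le\Delta$ for all $x,x'\in K$. Let $c\in(0,1)$ be a small absolute constant and let $k\ge1$ be an integer. Set
\[
 m=\frac{c}{4C_0\log(Sk)},\qquad \frac1{\tau_*}=\frac1c\Big(S+\frac Nm\Big),\qquad T=\lceil k/\tau_*\rceil .
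\]
Start from $x=z=\bar x$ and $\theta=\Delta$. One iteration maps $(x,z,\theta)$ to $(x^+,z^+,\theta^+)$ as follows. Variables which are not assigned keep their values.

\begin{enumerate}
\item \emph{Step size.} Let $\tau$ be the smallest positive solution of
\begin{equation}\label{tau}
 \frac{\tau}{\tau_*}+\frac{\tau R(y,z)}{m}=1,\qquad\text{where}\quad y=\frac{x+\tau z}{1+\tau}.
\end{equation}
A solution in $(0,\tau_*]$ exists by continuity, and finding it requires no queries.

\item \emph{Queries.} Let $H=\nabla^2\psi_\theta(z)$ and
\[
 A=B_y\#B_z+\theta^{-1}P^T\diag\big(\sqrt{\alpha L_i}\big)P .
\]
Draw $u\sim\mathcal N(0,\tau mA^{-1})$ and put $\varrho^2=\|u\|_{B_y}^2+\|Au\|_{H^{-1}}^2$. With $G=\nabla F_\theta(y)$, use two directional derivatives of $g$ to compute
\[
 b=\langle G,y-x\rangle,\qquad \omega=\langle G,u\rangle/m .
\]
Let $\bar\omega$ be the point of $[-1,1]$ nearest to $\omega$. Toss an independent coin which shows heads with probability $\frac13$.

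\item \emph{Damping step.} If the coin shows heads and $|\omega|\le1$, set
\[
 x^+=y,\qquad \nabla\psi_\theta(z^+)=\nabla\psi_\theta(z)+\tau a(y,z),\qquad \theta^+=\frac{\theta}{1+\tau/2}.
\]

\item \emph{Gradient step.} If the coin shows tails and $\varrho\le\frac14$, set
\[
 \nabla\psi_\theta(z^+)=\nabla\psi_\theta(z)-\bar\omega Au .
\]
If in addition $b\le m\bar\omega\omega$, set $x^+=y-\bar\omega u$.
\end{enumerate}
The points $x$, $y$ and $z$ always remain in the interior of $K$.

\begin{theorem}\label{scheme}
If $c$ is a sufficiently small absolute constant, then with probability at least $\frac12$ the point $x_T$ obtained after $T$ iterations satisfies
\[
 F(x_T)-F^*\le1500\,Sk\,e^{-k/24}\,\Delta .
\]
The number of directional derivatives used is $2T=O\big(k(S+d\log(Sk))\big)$.
\end{theorem}

Before the proof, we compare this scheme with the one in \cite{Siegel}. The move to $y$ is the forward step in position, and the move to $y-\bar\omega u$ plays the role of his sufficient decrease update. Here both $x$ and $z$ must stay within their local ellipsoids, which forces us to clip $\omega$. Clipping shrinks the expected gradient step by the factor $\mathbb P(|\omega|\le1)$. We cannot compute this factor, but making the damping step conditional on $|\omega|\le1$ shrinks it by exactly the same amount.

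\begin{proof}[Proof of Theorem \ref{scheme}]
Let $x^*$ minimize $F$ on $K$. In \eqref{lyapunov} take $w=x^*+\varepsilon(\bar x-x^*)$ with $\varepsilon=e^{-\tau_*T/2}$. During the $T$ iterations we have $\theta\ge\varepsilon\Delta\ge F(w)-F^*$, so \eqref{cut} applies throughout.

We first study one iteration, conditionally on the past. We denote this conditional expectation by $\E_n$ and write $\Lya^+$ for the new value of $\Lya$.

\medskip\noindent\emph{Step 1: the size of the random direction.}
From \eqref{tau} and the choice of parameters,
\begin{equation}\label{sizes}
 \tau S\le c,\qquad \tau N\le cm,\qquad \tau R(y,z)=m(1-\tau/\tau_*)\le m\le c .
\end{equation}
Since $1+\log N\le4\log S$, Lemma \ref{geometry} gives $\tau\mu(y,z)\le(c/m)(cm+m)\le2c$.

We have $H\succeq B_z$ and $H\succeq\frac\alpha\theta P^TP$. The latter implies $PH^{-1}P^T\preceq\frac\theta\alpha I$. Also $A\succeq B_y\#B_z$. Hence \eqref{traces} gives
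\begin{equation}\label{rho}
 \E_n\varrho^2=\tau m\big(\tr(B_yA^{-1})+\tr(H^{-1}A)\big)\le\tau m\big(2\mu(y,z)+S\big)\le5cm .
\end{equation}
In the same way $PA^{-1}P^T\preceq\theta\diag\big(1/\sqrt{\alpha L_i}\big)$, so Lemma \ref{gaussian} gives
\begin{equation}\label{curvature}
 \theta^{-1}\E_n\big[D_F(y+u,y)+D_F(y-u,y)\big]\le\tau mS\le cm .
\end{equation}

The variable $\varrho^2$ is a non-negative combination of squares of standard Gaussians. By \eqref{rho} and Jensen's inequality, $\E_ne^{\varrho^2/(20cm)}\le\sqrt2$. Therefore
\begin{equation}\label{tail}
 3\sqrt{\mathbb P_n(\varrho>1/4)}\le\delta:=4e^{-1/(640cm)}\le4(Sk)^{-1/(640c^2)} .
\end{equation}
We have $1/(cm)\le T\le24C_0(Sk)^2/c^2$ and $Sk\ge2$. So for small $c$ we have $\delta T\le1$, and then also $\delta\le cm$.

\medskip\noindent\emph{Step 2: the effect of clipping.}
The variable $\omega$ is a centered Gaussian. Let $\sigma^2$ be its variance and let $p=\mathbb P_n(|\omega|\le1)$. Gaussian integration by parts gives
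\begin{equation}\label{stein}
 \E_n[\bar\omega Au]=\tau pG,\qquad \E_n[\bar\omega\omega]=p\sigma^2 .
\end{equation}
We will also use
\begin{equation}\label{psigma}
 \sqrt{2/\pi}\,(1-p)\le p\sigma\le1 .
\end{equation}
This is clear if $\sigma=0$. Otherwise the upper bound follows by bounding the Gaussian density. For the lower bound, let $\xi=\omega/\sigma$ and note that
\[
 p\sigma=\E_n[\bar\omega\xi]\ge\E_n\big[|\xi|\mathbf 1_{|\xi|>1/\sigma}\big]\ge(1-p)\E_n|\xi| .
\]

Write $U=U(y)$. Since $y-x=\tau(z-y)$, inequalities \eqref{cut} and \eqref{sizes} give
\begin{equation}\label{depth}
 \tau\langle G,z-w\rangle\ge b+\tau U-2cm .
\end{equation}
By convexity, $b\ge F_\theta(y)-F_\theta(x)\ge-\Lya$.

\medskip\noindent\emph{Step 3: the damping step.}
By \eqref{gradB} and \eqref{sizes},
\[
 \tau\|a(y,z)\|_{H^{-1}}\le\tau\ell_y(z)+\tau\sqrt{2Q(y-z)/\theta}\le\tau\big(R(y,z)+1\big)\le2m .
\]
So \eqref{mirror} applies. At the old temperature, \eqref{identity} shows that $\Lya$ increases by at most
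\[
 b+\tau\big(R(y,w)-R(y,z)-Q(z-w)/\theta\big)+4m^2 .
\]
Lowering the temperature adds $\frac{\tau}{2\theta}\big(F(y)-F^*+Q(z^+-w)\big)$. We have $Q(z^+-w)\le2Q(z-w)+2Q(z^+-z)$, and $Q(z^+-z)/\theta\le\frac12\|z^+-z\|_H^2\le8m^2$. Altogether, whenever a damping step is taken,
\begin{equation}\label{damping}
 \Lya^+-\Lya\le b+\tau U-\tau R(y,z)+12cm .
\end{equation}

\medskip\noindent\emph{Step 4: the gradient step.}
Suppose the coin shows tails and $\varrho\le\frac14$. The function $D_F(\cdot,y)$ is convex and non-negative, and $|\bar\omega|\le1$. So, whether or not $x$ moves,
\[
 F_\theta(x^+)-F_\theta(x)\le\min\{0,\,b-m\bar\omega\omega\}+\|u\|_{B_y}^2+\theta^{-1}\big(D_F(y+u,y)+D_F(y-u,y)\big).
\]
For every real $t$ we have $\min\{0,t\}\le\frac p2t$. Adding the first inequality in \eqref{mirror}, we obtain
\[
 \Lya^+-\Lya\le\Xi+\varrho^2+\theta^{-1}\big(D_F(y+u,y)+D_F(y-u,y)\big),
\]
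where
\[
 \Xi=\tfrac p2(b-m\bar\omega\omega)-\bar\omega\langle Au,z-w\rangle .
\]
By \eqref{stein}, \eqref{depth} and $U\ge0$,
\[
 \E_n\Xi\le-\tfrac p2(b+\tau U)-\tfrac m2(p\sigma)^2+2cm .
\]

We must account for the event $\varrho>\frac14$, on which nothing moves. By \eqref{growth} and $b\ge-\Lya$,
\[
 \Xi\ge-\tfrac12\Lya-\tfrac12mp|\omega|-\varrho(1+2\Lya).
\]
By \eqref{rho} and \eqref{psigma}, the negative part of $\Xi$ therefore has $L^2$ norm at most $3(1+\Lya)$. The Cauchy--Schwarz inequality and \eqref{tail} give $\E_n[\Xi\mathbf 1_{\varrho\le1/4}]\le\E_n\Xi+\delta(1+\Lya)$. Combining this with \eqref{rho} and \eqref{curvature}, we get
\begin{equation}\label{gradient}
 \E_n[\Lya^+-\Lya\mid\text{tails}]\le-\tfrac p2(b+\tau U)-\tfrac m2(p\sigma)^2+8cm+\delta(1+\Lya).
\end{equation}

\medskip\noindent\emph{Step 5: the Lyapunov inequality.}
A damping step occurs with probability $p/3$, and tails occurs with probability $2/3$. When we add \eqref{damping} and \eqref{gradient} with these weights, the terms $b+\tau U$ cancel. By \eqref{sizes}, \eqref{psigma} and $\delta\le cm$, what remains is
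\[
 \E_n\Lya^+\le(1+\delta)\Lya+11cm-\frac m3\Big(\frac2\pi(1-p)^2+p\Big(1-\frac\tau{\tau_*}\Big)\Big).
\]
Let $\chi_n=(\tau/\tau_*)\mathbf 1_{|\omega|\le1}\in[0,1]$, evaluated at iteration $n$. Then $1-\E_n\chi_n=(1-p)+p(1-\tau/\tau_*)$, and so
\begin{equation}\label{recursion}
 \E_n\Lya_{n+1}\le(1+\delta)\Lya_n+11cm-\frac m{12}(1-\E_n\chi_n)^2 .
\end{equation}

\medskip\noindent\emph{Step 6: the temperature falls.}
Since $\nabla B(\bar x)=0$ and $cmT\ge1$, we have
\[
 \Lya_0\le2+B(w)\le2+N\tau_*T/2\le3cmT .
\]
Since $\delta T\le1$, inequality \eqref{recursion} gives $\E\Lya_n\le14e\,cmT\le39cmT$ for all $n\le T$. Summing \eqref{recursion} then gives
\[
 \frac m{12}\sum_{n<T}\E(1-\E_n\chi_n)^2\le53cmT .
\]
By the Cauchy--Schwarz inequality, $\E\sum_{n<T}(1-\chi_n)\le\sqrt{636c}\,T$, which is at most $T/72$ for small $c$.

Each of the following events thus has probability at least $\frac56$:
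\[
 \sum_{n<T}(1-\chi_n)\le\frac T{12},\qquad \Lya_T\le234\,cmT,\qquad \text{at least $T/4$ coins show heads}.
\]
The first two bounds are Markov's inequality. The third is Chebyshev's, since $T\ge1/c$ is large.

Suppose all three events hold. Then the sum of $\chi_n$ over the iterations with heads is at least $T/6$. So the step sizes of the damping steps add up to at least $\tau_*T/6\ge k/6$. As $\log(1+\tau/2)\ge\tau/4$, we get $\theta_T\le e^{-k/24}\Delta$. Finally $cmT\le2k(mS+N)\le6kS$, and the theorem follows from $F(x_T)-F^*\le\theta_T\Lya_T$.
\end{proof}

\section{Discrete Dynamics for Non-smooth Objectives}\label{composite}
We now return to \eqref{problem}, and write $f^*$ for its minimum value.

\begin{theorem}\label{main}
Let $g$ be $\alpha$-strongly convex and coordinate-wise $L_i$-smooth, and let $h$ be any proper closed convex function. There is a randomized method which, given $x_0\in\dom h$ and $\epsilon\in(0,1)$, stops almost surely and returns a point $x$ with
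\[
 f(x)-f^*\le\epsilon\,\big(f(x_0)-f^*\big).
\]
It accesses $g$ only through directional derivatives at points of $\dom h$. Their expected number is at most
\[
 C\,(S+d\log d)\log(S/\epsilon),\qquad S=\sum_{i=1}^d\sqrt{L_i/\alpha},
\]
where $C$ is an absolute constant.
\end{theorem}

No quantity describing $h$ or the shape of its domain appears in the bound. Once $S\ge d\log d$ and $\epsilon\le1/S$, it is within a constant factor of the bound that \cite[Section 6.1]{Siegel} gives for $h=0$.

\begin{proof}[Proof of Theorem \ref{main}]
For $x\in\dom h$, define
\[
 \Gamma(x)=h(x)-\min_u\Big\{\langle\nabla g(x),u-x\rangle+\frac\alpha2\|u-x\|^2+h(u)\Big\}.
\]
Computing $\Gamma(x)$ takes $d$ derivatives. We claim that
\begin{equation}\label{certificate}
 f(x)-f^*\le\Gamma(x)\le S^2\big(f(x)-f^*\big).
\end{equation}
The first inequality is strong convexity. For the second, let $u$ attain the minimum and let $t=S^{-2}$. Since $Lt\le\alpha$ by \eqref{S}, smoothness of $g$ and convexity of $h$ give $f(x+t(u-x))\le f(x)-t\Gamma(x)$.

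We describe one run from a point with $\Gamma>0$; if $\Gamma=0$, the point is optimal and we stop. Translate the point to the origin and write $\Gamma=\Gamma(0)$. Let $V$ be the linear span of $\dom h$, and put $\tilde h(u)=h(u)-h(0)+\langle\nabla g(0),u\rangle$. Define
\begin{align*}
 K&=\big\{(u,t)\in V\times\R:\ \|u\|_\infty^2\le2\Gamma/\alpha,\ \ \tilde h(u)\le t\le\Gamma\big\},\\
 F(u,t)&=g(u)-g(0)-\langle\nabla g(0),u\rangle+t,\qquad P(u,t)=u .
\end{align*}
The set $K$ is compact and convex. It has interior points in $V\times\R$, because small positive multiples of a relative interior point of $\dom h$ lie inside the cube and satisfy $\tilde h<\Gamma$. So this is an instance of \eqref{constrained}.

On $K$ we have $F(u,t)\ge f(u)-f(0)$, with equality when $t=\tilde h(u)$. The minimizer $u^*$ of $f$ satisfies $\frac\alpha2\|u^*\|^2\le f(0)-f^*\le\Gamma$ and $\tilde h(u^*)\le f^*-f(0)\le0$. Hence $(u^*,\tilde h(u^*))\in K$ and $F^*=f^*-f(0)$. By \eqref{S},
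\[
 -\Gamma\le F\le(S^2d+1)\Gamma\quad\text{on }K,\qquad Q(x-x')\le4d\,\Gamma\quad\text{for }x,x'\in K .
\]
We may therefore take $\Delta=2S^3\Gamma$.

Apply Theorem \ref{scheme} with $k=O(\log S)$ chosen so that $3000\,S^4ke^{-k/24}\le S^{-3}$, and let $x'=Px_T$. With probability at least $\frac12$ we have $f(x')-f^*\le S^{-3}\Gamma$, and then $\Gamma(x')\le\Gamma/S$ by \eqref{certificate}. We compute $\Gamma(x')$. If this last inequality holds, we accept $x'$ as the new starting point. Otherwise we repeat the run with fresh randomness.

By \eqref{certificate}, after $j$ acceptances the objective gap is at most $S^{2-j}(f(x_0)-f^*)$. So $j=\lceil\log(S^2/\epsilon)/\log S\rceil$ acceptances suffice, and each takes at most two runs in expectation. A run uses $O((S+d\log S)\log S)$ derivatives. Since $d\log S=d\log d+d\log(S/d)\le d\log d+S$, the bound follows.
\end{proof}

\subsection{Polyhedral Constraints}
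Suppose $h$ is the indicator of a polyhedron given by linear equations and $O(d)$ inequalities. Examples are the simplex, the cone of monotone sequences and sets of capacitated flows. Then $K$ is a polytope with $\nu=O(d)$ facets. If $s_i$ are the slacks, we can use the logarithmic barrier $-\sum_i\log s_i$ in place of $B$, with $\nu$ in place of $N$ and the analytic center in place of $\bar x$.

In this case Lemma \ref{geometry} is elementary. The number $\mu(y,z)$ is the nuclear norm of the matrix with rows $\nabla s_i^TB_z^{-1/2}/s_i(y)$, and row $i$ has length at most $s_i(z)/s_i(y)$. Thus
\[
 \mu(y,z)\le\sum_i\frac{s_i(z)}{s_i(y)}=\ell_y(z).
\]
The rest of the proof is unchanged apart from constants, and all barrier derivatives in the scheme are given by explicit formulas.

\section{Accelerated Methods in the Convex Case}\label{convex}
The usual regularization argument removes the assumption of strong convexity.

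\begin{corollary}
Let $g$ be convex and coordinate-wise $L_i$-smooth, and let $h$ be proper, closed and convex. Suppose that $f$ has a minimizer within distance $r>0$ of $x_0$, and that $f(x_0)-f^*\le E_0$. Given $r$, $E_0$ and $0<\epsilon\le E_0$, put $S'=d+r\sum_i\sqrt{L_i/\epsilon}$. A point with $f(x)-f^*\le\epsilon$ can be found with an expected number
\[
 O\big((S'+d\log d)\log(S'E_0/\epsilon)\big)
\]
of directional derivatives of $g$.
\end{corollary}
\begin{proof}
Add $\frac\alpha2\|x-x_0\|^2$ to $g$, with $\alpha=\epsilon/r^2$. This raises the minimum value by at most $\epsilon/2$ and does not increase the initial gap. The new coordinate constants are $L_i+\alpha$, so $S\le S'$. Apply Theorem \ref{main} with relative accuracy $\epsilon/(2E_0)$.
\end{proof}

\section{Conclusion}
The complexity $\sum_i\sqrt{L_i/\alpha}$ of accelerated coordinate descent does not depend on separability. It survives an arbitrary convex regularizer, up to an additive $d\log d$ per digit, provided that the search directions are adapted to the regularizer. The reason is that the friction in the damped dynamics bounds the mismatch between the geometries at the two iterates.

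We leave two questions open. The first is whether the same bound can be reached with partial derivatives along the coordinate axes alone. The second is whether the barrier can be replaced by a small number of proximal steps per iteration, which would make the method a practical alternative to FISTA.

\end{document}
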